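\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem*{theorem}{Theorem}
\newtheorem*{cor}{Corollary}
\newtheorem*{conj}{Conjecture}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}

\title{Optimal Feature Dimension of Maximum Entropy Models\\ under Dirichlet Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A maximum entropy model with $k$ features, or a softmax layer with $k$ inputs, represents only a small part of all distributions on $N$ states. This paper asks how large $k$ must be for the expected Kullback--Leibler error to be at most $\varepsilon$, when the target has the prior $\mathrm{Dir}(a,\dots,a)$. Mont\'ufar and Rauh conjectured in 2012 that partition models are optimal for this problem. We first prove an exact identity: any $k$ non-redundant features carry $k/(Na)$ nats of symmetrized information about a fresh sample. The identity gives an error lower bound for every exponential family, which we match by explicit and random constructions. For $Na\ge1$ this determines the optimal dimension at every error level, up to universal constants. For fixed $\varepsilon$ and $a\to0$ it lies between $1-o(1)$ and $2+o(1)$ times $Na\log(1/a)$. The conjecture is false for every $a$, and partition models can need exponentially more features than the best models.
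\end{abstract}

\section{Introduction}

Most classifiers and language models end in a softmax layer whose input dimension $k$ is far below the number $N$ of outputs. However expressive the earlier layers are, every prediction then lies in one $k$-dimensional exponential family. This restriction is called the softmax bottleneck \cite{yang}. A rank argument shows that it rules out exact representation, but does not say how much cross-entropy is lost. Ganea et al.\ \cite{ganea} related the loss to maximum entropy and measured it experimentally on targets drawn from symmetric Dirichlet priors.

For maximum entropy (ME) models \cite{berger}, this is the problem of choosing feature functions \cite{della,zhu}. Rauh \cite{rauh} studied the worst target. He showed that a $k$-dimensional family containing the uniform distribution has worst-case error at least $\log(N/(k+1))$, which is attained by partitioning the states into equal blocks when $k+1$ divides $N$. Mont\'ufar and Rauh \cite{mr} studied the average target. They computed the expected error of several particular models under Dirichlet priors, and conjectured that partition models are again the best of their d imension. To our knowledge the conjecture has remained open, and no quantitative lower bound on the expected error was known for arbitrary features.

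This paper settles the conjecture and finds the true order of the optimal dimension. We write $\alpha=Na$ for the total concentration of the prior.
\begin{itemize}
\item Section 2 recalls the conjecture and explains why the average case can differ from the worst case.
\item Section 3 shows what features cannot do. The \emph{Feature Information Theorem} says that each feature contributes exactly $1/\alpha$ nats of symmetrized information. The \emph{Error Bound Theorem} follows from it.
\item Section 4 shows what features can do. Three constructions cover the range from large to small error, and lead to our main result, the \emph{Optimal Dimension Theorem}.
\item Section 5 draws the consequences for partition models and softmax layers.
\end{itemize}

There are three contributions:
\begin{enumerate}
\item We prove a non-asymptotic lower bound on the expected error, valid for all features, all reference measures and all $N$, $k$, $a$.
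\item We determine the least dimension that achieves a given error, up to universal constants whenever $\alpha\ge1$, and within a factor $2+o(1)$ for fixed error and $a\to0$.
\item We disprove the conjecture of Mont\'ufar and Rauh for every $a$, with an exponential separation for sparse priors. We also show that it holds to first order as $a\to\infty$.
\end{enumerate}

\section{Revisiting Approximation Error and Partition Models}

A partition model divides the states into $k+1$ blocks and consists of the distributions that are constant on each block. Its dimension is $k$ and its features are block indicators. The following is stated in Section 4 of \cite{mr}.

\begin{conj}[Mont\'ufar and Rauh]
Let $p\sim\mathrm{Dir}(a,\dots,a)$. For every exponential family there is a partition model of the same dimension whose expected divergence from $p$ is no larger.
\end{conj}

What a typical target looks like depends on $a$:
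\begin{itemize}
\item \textbf{Nearly uniform targets} ($a\gg1$). All probabilities are close to $1/N$. The divergence is almost quadratic, so the choice of features matters little.
\item \textbf{Spread targets} ($a\approx1$). A constant fraction of the states carries the mass. The uniform prior on the simplex is the case $a=1$.
\item \textbf{Sparse targets} ($a\ll1\le\alpha$). About $\alpha$ states carry most of the mass, and the remaining probabilities decay geometrically.
\end{itemize}

A partition model fits a sparse target well only if it isolates the heavy states. As these may lie anywhere, it needs of order $N$ blocks. Their locations, however, amount to only about $\alpha\log(N/\alpha)$ nats, so other features might do much better. The difficulty is to say how much better. A feature mean is a real number known to infinite precision, so counting bits gives no bound. What limits the information in one feature?

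\section{The Information Carried by Features}

\subsection{Review of ME Model \& Dirichlet Prior}

Let $N\ge2$ and let $u$ be the uniform distribution on $[N]=\{1,\dots,N\}$. Logarithms are natural, $H$ is entropy and $D$ is Kullback--Leibler divergence. The symbols $\lesssim$ and $\asymp$ hide only universal constants.

\begin{definition}[ME Model]
Given features $f:[N]\to\R^k$ and a positive reference measure $\nu$, the ME model, or exponential family, $\M$ consists of the distributions
\[
Q_\theta(x)=\nu(x)\,e^{\theta\cdot f(x)}/Z(\theta),\qquad\theta\in\R^k .
\]
Its dimension is that of the affine hull of $f([N])$. We call $f$ non-redundant if this hull is $\R^k$.
\end{definition}

Every model can be written with non-redundant features. For uniform $\nu$, the best approximation of $p$ in the closure of $\M$ is the distribution of maximum entropy that has the same feature mean as $p$.

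\begin{definition}[Expected Error and Optimal Dimension]
Let $p\sim\mathrm{Dir}(a,\dots,a)$ and $\alpha=Na$. Define
\[
R(\M)=\E\inf_{Q\in\M}D(p\|Q),\qquad R_0=\E D(p\|u),\qquad
K(\varepsilon)=\min\{\dim\M:R(\M)\le\varepsilon\}.
\]
We call $R_0-R(\M)$ the gain of $\M$.
\end{definition}

The features are chosen before $p$ is drawn, and $\theta$ afterwards. The full simplex gives $K(\varepsilon)\le N-1$.

\begin{definition}[Feature-based Bayes Predictor]
Let $S=\sum_xp_xf(x)$ be the feature mean. The Bayes predictor is the random distribution $m=\E[p\mid S]$.
\end{definition}

\subsection{Feature Information Theorem}

The fitted ME model depends on $p$ only through $S$, so it cannot beat $m$ on average. We have no closed form for $m$. Its average symmetrized divergence from $u$, however, depends only on the number of features.

\begin{theorem}[Feature Information Theorem]
For all $N\ge2$, all $a>0$ and every non-redundant $f:[N]\to\R^k$,
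\[
\E\,D(m\|u)+\E\,D(u\|m)=\frac{k}{\alpha}.
\]
\end{theorem}

For a fresh sample $X\sim p$, the two terms are the mutual information and the lautum information \cite{pv} between $X$ and $S$. The proof is in Appendix A. It starts from the classical distributional equation for Dirichlet means \cite{ft,seth}: conditioning on $X=x$ contracts $S$ towards $f(x)$ by a factor $e^{-T}$, where $T$ is exponential with mean $1/\alpha$. The expected loss of log-volume is $k/\alpha$, and we show that the two information terms add up to exactly this loss.

\begin{theorem}[Error Bound Theorem]
Let $\M$ have dimension $k$, and put $p^\lambda=(1-\lambda)p+\lambda u$. For every $\lambda\in(0,1]$,
\begin{equation}\label{eq:lower}
R(\M)\ \ge\ \lambda\Big(R_0+\E D(u\|p^\lambda)-\frac k\alpha\Big).
\end{equation}
In particular, $R(\M)\ge R_0-k/\alpha$.
\end{theorem}

This theorem is also proved in Appendix A. The choice $\lambda=1$ limits the gain of small models. Small values of $\lambda$ limit the accuracy of large ones.

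\section{Reaching the Bound by Block Decomposition}

\subsection{Block Decomposition}

All our constructions divide the states into blocks and use the block indicators as features. Unlike partition models, they also place features inside each block.

\begin{theorem}[Block Construction Theorem]
The following models exist, each with uniform reference measure.
\begin{enumerate}
\item[(1)] \textbf{Independent bits.} Let $j\ge0$ be an integer, $t=2^ja$ and $1\le k\le(j+1)(\lfloor N/2^j\rfloor-1)$. Some model of dimension $k$ has gain at least $\dfrac{k}{2\alpha}\cdot\dfrac{t}{t+1}$.
\item[(2)] \textbf{Quadratic features.} For all $\varepsilon,\xi>0$ there is $a_0>0$ such that, whenever $a\le a_0$ and $\alpha\ge1$, some model of dimension at most $(2+\xi)\alpha\log(1/a)$ has error at most $\varepsilon$.
\item[(3)] \textbf{Fourier features.} Let $a\le2^{-16}$ and let $s\ge1$ be an integer. Some model of dimension at most $(2^{17}\alpha+1)(2s+1)$ has error at most $2^{1-s}/a^2$.
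\end{enumerate}
\end{theorem}

The proof is in Appendix B. In (1), the binary features are conditionally independent given the block. The ME fit then reduces to one marginal constraint per feature and block, so the gains add. This is the naive Bayes factorization, which Zheng et al.\ \cite{zheng} use for softmax layers.

In (2) and (3), the blocks are so small that the probabilities inside each one decay quickly. We may then give very negative logits to light states at little cost, and this separates the heavy states from the rest. The polynomials in (3) are the classical ones that expose faces of cyclic polytopes \cite{gale}. They have been used for sparse recovery \cite{dt} and for multi-label output layers \cite{grivas}. Our targets have full support, so we must also control the size of these polynomials against the mass of the tail.

\subsection{Optimal Dimension Theorem}

\begin{theorem}[Optimal Dimension Theorem]
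Let $N\ge2$ and $\alpha=Na\ge1$. Then $R_0\asymp\log(1+1/a)$, and
\[
K(\varepsilon)\ \asymp\
\begin{cases}
1+\alpha\,(R_0-\varepsilon), & R_0/2<\varepsilon<R_0,\\[1mm]
\min\Big\{N,\ \alpha\log\dfrac{N}{\alpha\varepsilon}\Big\}, & 0<\varepsilon\le R_0/2 .
\end{cases}
\]
Moreover, for every fixed $\varepsilon>0$, as $a\to0$ and uniformly in $N\ge1/a$,
\[
(1-o(1))\,\alpha\log\frac N\alpha\ \le\ K(\varepsilon)\ \le\ (2+o(1))\,\alpha\log\frac N\alpha .
\]
\end{theorem}

The proof is in Appendix C. For sparse targets there are two phases. At first, each feature removes about $1/\alpha$ nats. Once $k$ exceeds a constant multiple of $\alpha\log(N/\alpha)$, the error is exponentially small in $k/\alpha$. The costs $\log(N/\alpha)$ and $\log(1/\varepsilon)$ add and do not multiply, although higher accuracy requires locating more states.

\section{Explaining Partition Models and the Softmax Bottleneck}

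\subsection{Explaining Partition Models}

Let $\gamma$ denote Euler's constant.

\begin{cor}[Corollary on Partition Models]\leavevmode
\begin{enumerate}
\item[(1)] Every partition model of dimension $k$ has error at least $\log\frac{N}{k+1+\alpha}-\gamma$. For fixed $\alpha\ge1$ and $N\to\infty$, some ME model of dimension $O(\log N)$ has error at most $1/N$, while every partition model of that dimension has error at least $\log N-\log\log N-O(1)$.
\item[(2)] If $4$ divides $N$ and $\alpha\ge3$, some ME model of dimension $2$ has strictly smaller error than every partition model of dimension $2$. Hence the conjecture fails for every $a>0$.
\item[(3)] For $1\le k\le N-1$, every ME model of dimension $k$ has gain at most $\frac{k}{2\alpha}\big(1+\frac2a\big)$, and some partition model of dimension $k$ has gain at least $\frac{k}{2\alpha}\cdot\frac{a}{a+1}$.
\end{enumerate}
\end{cor}

The proof is in Appendix D. By (1), for fixed $\alpha$ a partition model needs dimension of order $N$ to reach bounded error, whereas the optimal dimension has order $\log N$. Part (2) includes the uniform prior on four states. Part (3) is what remains of the conjecture: as $a\to\infty$, partition models achieve a $1-O(1/a)$ fraction of the optimal gain, uniformly in $N$ and $k$.

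\subsection{Explaining the Softmax Bottleneck}

Consider a network that maps a context $c$ to a vector $\theta(c)\in\R^k$ and applies a softmax layer with output weights $f(x)$ and biases $\log\nu(x)$. Suppose that, for a random context, the true conditional distribution has law $\mathrm{Dir}(a,\dots,a)$. The excess population cross-entropy is then at least $R(\M)$, and so at least $R_0-k/\alpha$. This holds whatever the earlier layers and the training method are. For example, $N=50000$ and $a=0.01$ give $R_0>4.04$, so every such network with $k=1024$ loses more than $1.99$ nats.

For the uniform prior, Lemma \ref{lem:g} below turns the bound into $R(\M)\ge1-\gamma-(k+\frac12)/N$. Mont\'ufar and Rauh \cite{mr} found that the error approaches $1-\gamma$ for the low-dimensional models they computed. The bound shows that no exponential family of dimension $o(N)$ does better.

\section{Conclusion and Future Work}

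Under a symmetric Dirichlet prior, every non-redundant feature carries the same amount of symmetrized information. This fixes the order of the optimal dimension of ME models, and partition models can be exponentially far from it. Two questions are left open. (1) For sparse targets we do not determine the leading constant, which lies between $1$ and $2$. The constants in the Fourier construction are large and were not optimized. (2) The lower bound holds for every $\alpha>0$, but we match it only for $\alpha\ge1$.

\appendix
\section*{APPENDIX}

We use the standard representation $p_x=G_x/\sum_yG_y$ with independent $G_x\sim\mathrm{Gamma}(a)$, in which $p$ is independent of $\sum_yG_y$. It implies that the masses of disjoint blocks covering $[N]$ are Dirichlet distributed. It also implies that $p(\cdot\mid B)$ has law $\mathrm{Dir}(a,\dots,a)$ on a block $B$ and is independent of $p(B)$.

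\section{Proof of Feature Information Theorem and Error Bound Theorem}

For $k=0$ we have $m=u$ and the identity is trivial. Let $k\ge1$ and let $f$ be non-redundant.

Multiplying the density of $p$ by $Np_x$ raises its $x$-th parameter by one. By the gamma representation, the resulting law is that of $V\delta_x+(1-V)p$, where $V\sim\mathrm{Beta}(1,\alpha)$ is independent of $p$. Write $1-V=e^{-T}$, so that $T$ is exponential with rate $\alpha$, and set
\[
S_x=f(x)+e^{-T}\,(S-f(x)).
\]
Then $\E[p_x\chi(S)]=\frac1N\E\chi(S_x)$ for every bounded measurable $\chi$. By non-redundancy, $S$ and $S_x$ have densities $\sigma$ and $\sigma_x$ on $\R^k$. Therefore
\begin{equation}\label{eq:bayes}
m_x=\frac{\sigma_x(S)}{N\sigma(S)},\qquad \sigma=\frac1N\sum_x\sigma_x .
\end{equation}
We first prove two lemmas.

\begin{lemma}\label{lem:int}
The functions $\log\sigma$, $\log\sigma_x$ and $s\mapsto\log|s-f(x)|$ are integrable under $\sigma$ and under $\sigma_x$.
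\end{lemma}

\begin{proof}
Since $\sigma_x\le N\sigma$, it suffices to treat $\sigma$. Let $\sigma^0$ be the density of $S$ when $p$ is uniform on the simplex, and write $\E^0$ for expectation under that law. The function $\sigma^0$ is bounded, because it is proportional to the volume of a section of the simplex. The likelihood ratio $w\propto\prod_yp_y^{a-1}$ satisfies $\E^0w^{1+\delta}<\infty$ for some $\delta>0$. Since $\sigma/\sigma^0=\E^0[w\mid S]$, Jensen's inequality gives
\[
\int\sigma^{1+\delta}\le\|\sigma^0\|_\infty^\delta\,\E^0w^{1+\delta}<\infty .
\]
The support of $\sigma$ is bounded. Hence $\sigma|\log\sigma|$ is integrable, and by H\"older's inequality so is $\sigma(s)\big|\log|s-f(x)|\big|$. Finally, $m_x\le1$ and $\E\log m_x\ge\E\log p_x>-\infty$. By \eqref{eq:bayes}, $\log\sigma_x$ is integrable as well.
\end{proof}

\begin{lemma}\label{lem:shift}
For every $x$, we have $\E\log\sigma_x(S_x)-\E\log\sigma_x(S)=k/\alpha$.
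\end{lemma}

\begin{proof}
Write $S-f(x)=e^{-U}\Omega$ with $U\in\R$ and $\Omega$ on the unit sphere. In these coordinates $S_x$ is $(U+T,\Omega)$. The two pairs have densities
\[
b(r,\omega)=e^{-kr}\sigma(f(x)+e^{-r}\omega),\qquad c(r,\omega)=e^{-kr}\sigma_x(f(x)+e^{-r}\omega)
\]
with respect to $dr\,d\omega$, where $d\omega$ is counting measure if $k=1$. As $T$ is independent of $(U,\Omega)$, we may take
\[
c(r,\omega)=\alpha\int_{-\infty}^re^{-\alpha(r-t)}\,b(t,\omega)\,dt .
\]
By Lemma \ref{lem:int} and Fubini's theorem, for almost every $\omega$ both $b$ and $(b+c)|\log c|$ are integrable in $r$. Fix such an $\omega$ for which $b$ is not almost everywhere zero.

The function $c$ is locally absolutely continuous in $r$, with $\partial_rc=\alpha(b-c)$. It is positive exactly on an interval $(r_0,\infty)$, where $r_0\ge-\infty$, and it tends to $0$ at both ends of that interval. Outside the interval, $b=0$ almost everywhere. Therefore
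\[
\int(b-c)\log c\;dr=\frac1\alpha\Big[c\log c-c\Big]_{r_0}^{\infty}=0 .
\]
Integrating over $\omega$ gives $\E\log c(U,\Omega)=\E\log c(U+T,\Omega)$, that is,
\[
-k\,\E U+\E\log\sigma_x(S)=-k\,\E U-\frac k\alpha+\E\log\sigma_x(S_x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the Feature Information Theorem]
By \eqref{eq:bayes},
\[
\E D(m\|u)+\E D(u\|m)=\frac1N\sum_x\Big(\E\log\frac{\sigma_x}{\sigma}(S_x)-\E\log\frac{\sigma_x}{\sigma}(S)\Big).
\]
The terms with $\log\sigma$ cancel, because $\sigma$ is the average of the $\sigma_x$. By Lemma \ref{lem:shift}, the remaining terms give $k/\alpha$.
\end{proof}

\begin{proof}[Proof of the Error Bound Theorem]
Take non-redundant features for $\M$. We have
\[
D(p\|Q_\theta)=-H(p)-\sum_xp_x\log\nu(x)-\theta\cdot S+\log Z(\theta).
\]
The part that involves $\theta$ depends on $p$ only through $S$. Given $\delta>0$, let $\theta(S)$ be the first point, in a fixed enumeration of $\mathbb Q^k$, whose value is within $\delta$ of the infimum. Conditioning on $S$ gives
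\[
R(\M)+\delta\ge\E D(p\|Q_{\theta(S)})=\E D(p\|m)+\E D(m\|Q_{\theta(S)}).
\]
Letting $\delta\to0$, we obtain
\begin{equation}\label{eq:RM}
R(\M)\ge\E D(p\|m).
\end{equation}
The Feature Information Theorem can be written as $\E\sum_x(p_x-u_x)\log m_x=k/\alpha$. Hence
\[
\E D(p\|m)+\frac{\lambda k}{\alpha}=-\E H(p)-\E\sum_xp^\lambda_x\log m_x\ \ge\ \E\big[H(p^\lambda)-H(p)\big].
\]
Finally,
\[
H(p^\lambda)-H(p)=\lambda D(p\|u)+\lambda D(u\|p^\lambda)+(1-\lambda)D(p\|p^\lambda).
\]
Dropping the last term proves \eqref{eq:lower}.
\end{proof}

\section{Proof of Block Construction Theorem}

Let $\psi$ be the digamma function, and put
\[
g(t)=t\,(\psi(t+1)-\log t),\qquad\kappa(t)=2g(t/2)-g(t).
\]
Part (b) of the next lemma is the standard calculation behind the formulas of \cite{mr}.

\begin{lemma}\label{lem:g}\leavevmode
\begin{enumerate}
\item[(a)] The function $g$ is increasing and concave, $0<g<\frac12$, and $0\le g(t)-\frac12+\frac1{12t}\le\frac1{120t^3}$.
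\item[(b)] If $q\sim\mathrm{Dir}(t_1,\dots,t_d)$ and $t=\sum_it_i$, then $\E D(q\|\E q)=\big(\sum_ig(t_i)-g(t)\big)/t$. In particular, $R_0=\psi(a+1)-\log a-g(\alpha)/\alpha$.
\item[(c)] $\kappa(t)\ge\frac{t}{2(t+1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Integrate by parts in the formula $\log t-\psi(t)=\int_0^\infty e^{-ts}\big(\frac1{1-e^{-s}}-\frac1s\big)ds$ of \cite{dlmf}. This gives
\[
g(t)=\frac12-\int_0^\infty e^{-ts}\Big(\frac1{s^2}-\frac1{4\sinh^2(s/2)}\Big)ds .
\]
The bracket is positive and has integral $\frac12$, which proves the first three claims. The last is the remainder bound for the asymptotic series of $\psi$ \cite{dlmf}, namely $0\le\psi(t)-\log t+\frac1{2t}+\frac1{12t^2}\le\frac1{120t^4}$.

(b) Sum the identities $\E[q_i\log q_i]=\frac{t_i}{t}\big(\psi(t_i+1)-\psi(t+1)\big)$.

(c) Let $\pi\sim\mathrm{Beta}(t/2,t/2)$. By (b) and Pinsker's inequality, $\kappa(t)/t\ge2\,\mathrm{Var}(\pi)=\frac1{2(t+1)}$.
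\end{proof}

\begin{lemma}\label{lem:glue}
Partition $[N]$ into blocks $B_i$. Let $\M_i$ be a model on $B_i$ with uniform reference measure, dimension at most $k_0$, and expected error at most $\varepsilon$ under $\mathrm{Dir}(a,\dots,a)$ on $B_i$. Then some model on $[N]$ with uniform reference measure has error at most $\varepsilon$ and dimension at most $k_0+1$ times the number of blocks.
\end{lemma}

\begin{proof}
Use the block indicators and the features of each $\M_i$, extended by zero. This model contains every $Q$ with positive block masses and $Q(\cdot\mid B_i)\in\M_i$. Taking $Q(B_i)=p(B_i)$ gives
\[
D(p\|Q)=\sum_ip(B_i)\,D\big(p(\cdot\mid B_i)\,\|\,Q(\cdot\mid B_i)\big).
\]
Optimize each conditional distribution, and use that $p(B_i)$ is independent of $p(\cdot\mid B_i)$.
\end{proof}

The next two lemmas concern one block of $n$ states, with $\beta=na$. By Sethuraman's representation \cite{seth}, a $\mathrm{Dir}(a,\dots,a)$ vector on the block can be written as
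\begin{equation}\label{eq:stick}
p=\sum_{l\ge1}W_l\,\delta_{X_l},\qquad W_l=\rho_{l-1}-\rho_l,\qquad\rho_l=e^{-T_1-\dots-T_l},\qquad\rho_0=1 .
\end{equation}
Here the $X_l$ are uniform on the block, the $T_l$ are exponential with rate $\beta$, and all are independent. For $Q\propto e^{\varphi}$ we use
\begin{equation}\label{eq:kl}
D(p\|Q)=\sum_xp_x\big(\log p_x-\varphi(x)\big)+\log\sum_xe^{\varphi(x)} .
\end{equation}

\begin{lemma}\label{lem:quad}
Let $r\ge2$ be an integer and $0<\eta<1$. Some model on the block, with uniform reference measure and dimension at most $r(r+1)/2$, has expected error at most
\[
\frac1r+2\beta r^{5/2}+n\,r^{3r/2}\exp\Big(-\frac{(1-\eta)r(r-1)}{4\beta}\Big)+\Big(\frac{r^2}{n}+e^{-\eta^2r/32}\Big)\log n .
\]
\end{lemma}

\begin{proof}
Draw independent standard Gaussian vectors $v_x\in\R^r$, independently of $p$. Use the entries of $v_xv_x^\top$ as features, so that every quadratic form in $v_x$ is an admissible logit. It suffices to bound the error on average over $v$.

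Put $M=\beta\sum_{l=1}^{r-1}(r-l)T_l$, so that $\prod_{i=1}^r\rho_{i-1}=e^{-M/\beta}$. Its summands are independent and nonnegative. Their means sum to $r(r-1)/2\ge r^2/4$, and their second moments sum to at most $2r^3/3$. Chernoff's method, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, gives
\[
\Pr\Big[M<(1-\eta)\frac{r(r-1)}2\Big]\le\exp\Big(-\frac{(\eta r^2/4)^2}{4r^3/3}\Big)\le e^{-\eta^2r/32}.
\]
Let $\mathcal G$ be the event that $M\ge(1-\eta)r(r-1)/2$ and $X_1,\dots,X_r$ are distinct. Outside $\mathcal G$ we predict the uniform distribution and lose at most $\log n$. This accounts for the last term of the bound.

Now condition on all $X_l$ and $T_l$, with $\mathcal G$ holding. Let $e_1,\dots,e_r$ be the Gram--Schmidt basis of $v_{X_1},\dots,v_{X_r}$, and take $Q\propto e^\varphi$ with
\[
\varphi(x)=-\frac1{r^3}\sum_{i=1}^r\frac{\langle v_x,e_i\rangle^2}{\rho_{i-1}} .
\]
Since $\varphi(X_1)\le0$ and $\log y\le y-1$, equation \eqref{eq:kl} gives
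\[
D(p\|Q)\le-\sum_xp_x\varphi(x)+\sum_{x\ne X_1}e^{\varphi(x)} .
\]
We bound the expectation over $v$ in three steps.

First, $\langle v_{X_l},e_i\rangle=0$ for $l<i$. Therefore
\[
-\sum_xp_x\varphi(x)\le\frac1{r^3}\sum_{i=1}^r\frac1{\rho_{i-1}}\sum_{l\ge i}W_l\,|v_{X_l}|^2 .
\]
As $\sum_{l\ge i}W_l=\rho_{i-1}$, the right side has expectation $1/r$.

Second, for $2\le l\le r$ the variable $\langle v_{X_l},e_l\rangle^2$ is chi-squared with at least one degree of freedom. Hence
\[
\E_v\,e^{\varphi(X_l)}\le\Big(1+\frac{2}{r^3\rho_{l-1}}\Big)^{-1/2}\le(r^3\rho_1)^{1/2}.
\]
Since $\E\rho_1^{1/2}=\beta/(\beta+\frac12)\le2\beta$, these states contribute at most $2\beta r^{5/2}$ after the conditioning is removed.

Third, for $x\notin\{X_1,\dots,X_r\}$ the vector $v_x$ is independent of the basis. Hence
\[
\E_v\,e^{\varphi(x)}=\prod_{i=1}^r\Big(1+\frac2{r^3\rho_{i-1}}\Big)^{-1/2}\le r^{3r/2}e^{-M/(2\beta)} .
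\]
Summing over at most $n$ states and using the lower bound on $M$ gives the third term.
\end{proof}

\begin{lemma}\label{lem:fourier}
Let $\beta\le2^{-16}$ and let $s\ge1$ be an integer. Identify the block with $\mathbb Z_n$. The model with uniform reference measure and features $\cos(2\pi jx/n)$, $\sin(2\pi jx/n)$, $1\le j\le s$, has expected error at most $2n^22^{-s}$.
\end{lemma}

\begin{proof}
Let $\zeta=e^{2\pi\mathrm i/n}$, $A=\{X_1,\dots,X_s\}$ and $\tau=6^{-4s}$. Define
\[
P(x)=\prod_{z\in A}|\zeta^x-\zeta^z|^2,\qquad P_y(x)=\prod_{z\in A\setminus\{y\}}|\zeta^x-\zeta^z|^2\quad(y\in\mathbb Z_n).
\]
These are trigonometric polynomials of degree at most $s$, with values in $[0,4^s]$. Let $\mathcal G$ be the event that $P_y(y)\ge\tau$ for all $y\in\mathbb Z_n$.

Fix $y$. If $x$ has circular distance $j\ge1$ from $y$, then $|\zeta^x-\zeta^y|=2\sin(\pi j/n)\ge2j/n$. Put $w(x)=(2j/n)^{-1/2}\ge1$ for such $x$, and $w(y)=1$. Then $P_y(y)^{-1/4}\le\prod_{l\le s}w(X_l)$, and
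\[
\E w(X_l)\le\frac1n+\frac2n\sum_{1\le j\le n/2}\Big(\frac{2j}n\Big)^{-1/2}\le3 .
\]
Markov's inequality and a union bound give $\Pr[\mathcal G^c]\le n3^s\tau^{1/4}=n2^{-s}$. Outside $\mathcal G$ we predict the uniform distribution.

On $\mathcal G$, take $Q\propto e^\varphi$ with
\[
\varphi(x)=\sum_{y\in A}\max\{\log p_y,-s\}\frac{P_y(x)}{P_y(y)}-\frac{s\,P(x)}{\tau}.
\]
For $x\in A$ we have $\varphi(x)=\max\{\log p_x,-s\}$. For $x\notin A$ we have $P(x)=P_x(x)\ge\tau$, so $\varphi(x)\le-s$. Everywhere,
\[
|\varphi|\le s(s+1)4^s/\tau\le(16\cdot6^4)^s\le2^{15s}.
\]
It follows that $\sum_xe^{\varphi(x)}\le1+ne^{-s}$. In the first sum of \eqref{eq:kl}, the terms with $x\in A$ are nonpositive, and the other states have total mass at most $\rho_s$. Thus $D(p\|Q)\le2^{15s}\rho_s+ne^{-s}$.

Finally, $\E\rho_s=(\beta/(\beta+1))^s\le2^{-16s}$. The expected error is therefore at most $(1+n+n\log n)2^{-s}\le2n^22^{-s}$.
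\end{proof}

\begin{proof}[Proof of the Block Construction Theorem]
(1) Let $b=\lceil k/(j+1)\rceil$. Choose disjoint blocks $B_1,\dots,B_b$ of size $2^j$, each identified with $\{0,1\}^j$. By the assumption on $k$, the remaining states form a block $B_0$ of size at least $2^j$. Choose $0\le j_i\le j$ with $\sum_{i=1}^b(1+j_i)=k$. The features are the indicators of $B_1,\dots,B_b$ and the first $j_i$ bits of each $B_i$, extended by zero.

Choose $Q$ in this model with $Q(B_i)=p(B_i)$ for all $i\ge0$. Inside $B_i$, $i\ge1$, let the bits be independent under $Q$. The first $j_i$ bits get the means $\pi_{il}$ that they have under $p(\cdot\mid B_i)$, and the other bits get mean $\frac12$. Then
\[
D(p\|u)-D(p\|Q)=\sum_{i\ge0}p(B_i)\log\frac{p(B_i)}{u(B_i)}+\sum_{i\ge1}p(B_i)\sum_{l\le j_i}D\big(\mathrm{Ber}(\pi_{il})\,\|\,\mathrm{Ber}(\tfrac12)\big).
\]
Each $\pi_{il}$ has law $\mathrm{Beta}(t/2,t/2)$ and is independent of $p(B_i)$, whose mean is $t/\alpha$. By Lemma \ref{lem:g}(b), the expectation of the right side is
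\[
\frac1\alpha\Big(b\,g(t)+g(\alpha-bt)-g(\alpha)+(k-b)\,\kappa(t)\Big).
\]
Since $\alpha-bt\ge t$, concavity gives $g(\alpha)-g(\alpha-bt)\le b\,(g(2t)-g(t))$. So the gain is at least $\big(b\,\kappa(2t)+(k-b)\,\kappa(t)\big)/\alpha$, and Lemma \ref{lem:g}(c) proves the claim.

(2) Fix $\eta\in(0,\frac14)$ with $2/(1-2\eta)<2+\xi$. Put
\[
L=\log\frac1a,\qquad r=\lceil L^{1/10}\rceil,\qquad\beta_*=\frac{(1-2\eta)\,r(r-1)}{4L},\qquad n_*=\lfloor\beta_*/a\rfloor .
\]
As $a\to0$ we have $\beta_*\to0$ and $n_*=e^{L-O(\log L)}$. In particular, $n_*\le1/a\le N$ for small $a$. Divide the states into $\lceil N/n_*\rceil$ blocks whose sizes differ by at most one. Each size $n$ lies between $\lfloor n_*/2\rfloor$ and $n_*$, so $\beta\le\beta_*$ and $\log n\le L$.

Apply Lemma \ref{lem:quad} to each block. Its second term is $O(r^{9/2}/L)$. Since $(1-\eta)/(1-2\eta)\ge1+\eta$, its third term is at most $r^{3r/2}e^{-\eta L}$. All four terms tend to $0$, uniformly in $N$. By Lemma \ref{lem:glue}, we obtain a model with error $o(1)$ and dimension at most
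\[
\Big\lceil\frac N{n_*}\Big\rceil\Big(\frac{r(r+1)}2+1\Big)=(1+o(1))\,\frac{\alpha}{\beta_*}\cdot\frac{r^2}2=(1+o(1))\,\frac{2\alpha L}{1-2\eta}.
\]
The ceiling is negligible because $\alpha/\beta_*\ge1/\beta_*\to\infty$.

(3) Let $n_*=\lfloor2^{-16}/a\rfloor\ge2^{-17}/a$. Divide the states into at most $2^{17}\alpha+1$ blocks of size at most $n_*\le1/a$. Then apply Lemmas \ref{lem:fourier} and \ref{lem:glue}.
\end{proof}

\section{Proof of Optimal Dimension Theorem}

Throughout this section $\alpha\ge1$ and $\ell=\log(1+1/a)$. Note that $N/(\alpha\varepsilon)=1/(a\varepsilon)$.

\begin{lemma}\label{lem:gain}
For every integer $k\ge1$, some model of dimension at most $k$ has gain at least $\min\{k/(10\alpha),\ \ell/15\}$. Moreover, $\ell/15\le R_0\le\ell$.
\end{lemma}

\begin{proof}
Let $j\ge0$ be the largest integer with $2^j\le\max\{1,1/(2a)\}$. Then $t=2^ja>\frac14$ and $N/2^j\ge2$. Part (1) of the Block Construction Theorem gives gain at least $k/(10\alpha)$ for every $k$ up to
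\[
k_*=(j+1)\big(\lfloor N/2^j\rfloor-1\big)\ge\frac{(j+1)\,\alpha}{3t}.
\]
At $k=k_*$ it gives gain at least $(j+1)/(6(t+1))$. We check that this is at least $\ell/15$.

If $a\ge\frac12$, then $j=0$ and $t=a$. The function $(a+1)\ell$ decreases in $a$, so it is at most $\frac32\log3<\frac{15}6$. If $a<\frac12$, then $t\le\frac12$ and $1+1/a\le1+2^{j+2}\le5^{j+1}$. So the gain is at least $\ell/(9\log5)\ge\ell/15$.

No gain exceeds $R_0$, so $R_0\ge\ell/15$. Lemma \ref{lem:g} and $\psi(y)\le\log y$ give $R_0\le\ell$.
\end{proof}

\begin{lemma}\label{lem:small}
Let $a\le1$, $0<\varepsilon<1$ and $\Theta=\min\{1/a,\log(1/\varepsilon)\}$. Then $\E D(u\|p^\varepsilon)\ge(\Theta-2)/540$.
\end{lemma}

\begin{proof}
We may assume $\Theta\ge2$. The variable $Y=Np^\varepsilon_1$ has mean $1$, so
\[
\E D(u\|p^\varepsilon)=\E[Y-1-\log Y],
\]
and the integrand is nonnegative. Put $y=e^{-\Theta}\ge\varepsilon$. When $Np_1\le y$ we have $Y\le2y$, and the integrand is at least $\Theta-2$. It remains to show that $\Pr[Np_1\le y]\ge1/540$.

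Write $p_1=G/(G+G')$ with independent $G\sim\mathrm{Gamma}(a)$ and $G'\sim\mathrm{Gamma}(b)$, where $b=\alpha-a\ge\alpha/2\ge\frac12$. The Paley--Zygmund inequality gives $\Pr[G'\ge b/2]\ge\frac{b}{4(b+1)}\ge\frac1{12}$. On this event, $Np_1\le4G/a$. Since $\Gamma(a+1)\le1$, $a^a\ge\frac23$ and $y^a\ge e^{-1}$,
\[
\Pr[G\le ay/4]\ge e^{-1}(ay/4)^a\ge\frac1{6e^2}.
\]
The product of the two probabilities exceeds $1/540$.
\end{proof}

\begin{proof}[Proof of the Optimal Dimension Theorem]
Lemma \ref{lem:gain} gives $R_0\asymp\ell$. The Error Bound Theorem gives, for every $\varepsilon$,
\begin{equation}\label{eq:K}
K(\varepsilon)\ge\alpha\,(R_0-\varepsilon).
\end{equation}

\emph{Lower bound for $\varepsilon\le R_0/2$.} Write $K=K(\varepsilon)$. By \eqref{eq:K}, $K\ge\alpha\ell/30$. If $a\ge1$, then $a\ell\ge\log2$, so $K\gtrsim N$.

Let $a<1$. Then $K/\alpha\gtrsim1+\log(1/a)$, which suffices if $\varepsilon\ge1$. If $\varepsilon<1$, apply \eqref{eq:lower} with $\lambda=\varepsilon$. By Lemma \ref{lem:small}, $K/\alpha\ge(\Theta-2)/540-1$. Since $K/\alpha\gtrsim1$, this gives $\Theta\lesssim K/\alpha$. Hence
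\[
\min\Big\{\frac1a,\ \log\frac1{a\varepsilon}\Big\}\le\log\frac1a+\Theta\lesssim\frac K\alpha .
\]

\emph{Upper bound for $\varepsilon\le R_0/2$.} We always have $K\le N$. Also $a\varepsilon\le a\ell/2\le\frac12$. If $a>2^{-16}$, then $N\le2^{16}\alpha\lesssim\alpha\log(1/(a\varepsilon))$, and we are done.

Otherwise, apply part (3) of the Block Construction Theorem with $s=\lceil\log_2(2/(a^2\varepsilon))\rceil$. This gives $K\lesssim\alpha s$. Since $\varepsilon\le\ell\le a^{-1/2}$, we have $1/a\le(a\varepsilon)^{-2}$. So $2/(a^2\varepsilon)\le(a\varepsilon)^{-4}$, and $s\lesssim\log(1/(a\varepsilon))$.

\emph{The range $R_0/2<\varepsilon<R_0$.} The lower bound follows from \eqref{eq:K}, which also forces $K\ge1$. If $R_0-\varepsilon\le\ell/15$, Lemma \ref{lem:gain} gives $K\le\lceil10\alpha(R_0-\varepsilon)\rceil$. Otherwise,
\[
K(\varepsilon)\le K(R_0/2)\lesssim\min\Big\{N,\ \alpha\log\frac{30}{a\ell}\Big\}\lesssim\alpha\ell\le15\,\alpha\,(R_0-\varepsilon).
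\]
The third inequality uses the first entry of the minimum when $a\ge1$, and the second when $a<1$.

\emph{The limit $a\to0$.} By Lemma \ref{lem:g}, $R_0\ge\log(1/a)-\gamma-\frac12$, so \eqref{eq:K} gives the lower bound. The upper bound is part (2) of the Block Construction Theorem.
\end{proof}

\section{Proof of Corollary on Partition Models}

Let $h$ denote differential entropy. We use the monotonicity of entropy along the central limit theorem, due to Artstein, Ball, Barthe and Naor \cite{abbn}; see \cite{mg} for random vectors. It states that if $Y_1,Y_2,\dots$ are i.i.d.\ in $\R^d$, with a density and finite covariance, then $h\big((Y_1+\dots+Y_n)/\sqrt n\big)$ is nondecreasing in $n$.

\begin{lemma}\label{lem:half}
For non-redundant $f:[N]\to\R^k$ with $k\ge1$,
\[
\alpha\,\E D(m\|u)\le(k+1)\Big(1-\frac a2\log\Big(1+\frac1a\Big)\Big)-g(\alpha).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:bayes} and Lemma \ref{lem:int}, $\E D(m\|u)=h(S)-\frac1N\sum_xh(S_x)$.

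Let $d=k+1$ and $A_x=(1,f(x))\in\R^d$. For $t>0$, let $Y^{(t)}=\sum_xG^{(t)}_xA_x$ with independent $G^{(t)}_x\sim\mathrm{Gamma}(t)$. Let the $E_x$ be further independent standard exponential variables. Then $Y^{(a)}$ has the law of $G\cdot(1,S)$, and $Y^{(a)}+E_xA_x$ has the law of $G'\cdot(1,S_x)$. Here $G\sim\mathrm{Gamma}(\alpha)$ is independent of $S$, and $G'\sim\mathrm{Gamma}(\alpha+1)$ is independent of $S_x$.

The map $(y,s)\mapsto(y,ys)$ has Jacobian $y^k$. Moreover, $\E\log G'-\E\log G=1/\alpha$ and $h(G')-h(G)=\log\alpha-\psi(\alpha)=(1-g(\alpha))/\alpha$. Therefore
\[
\Delta_x:=h(Y^{(a)}+E_xA_x)-h(Y^{(a)})=h(S_x)-h(S)+\frac{d-g(\alpha)}{\alpha},
\]
and so $\alpha\,\E D(m\|u)=d-g(\alpha)-a\sum_x\Delta_x$.

Now $\Delta_x$ is the mutual information $I(E_x;\,Y^{(a)}+E_xA_x)$. Adding the independent noise $\sum_{y<x}E_yA_y$ to the second argument cannot increase it. The resulting entropy differences telescope, so
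\[
\sum_x\Delta_x\ge h(Y^{(a+1)})-h(Y^{(a)}).
\]
Take a rational $q=n'/n$ with $1<q\le1+1/a$. The vectors $Y^{(a)}$ and $Y^{(qa)}$ are sums of $n$ and $n'$ independent copies of $Y^{(a/n)}$. Adding independent noise does not decrease entropy, so the monotonicity theorem gives
\[
h(Y^{(a+1)})\ge h(Y^{(qa)})\ge h(Y^{(a)})+\frac d2\log q .
\]
Let $q$ increase to $1+1/a$.
\end{proof}

\begin{proof}[Proof of the Corollary on Partition Models]
The best member of a partition model matches the block masses of $p$. Suppose there are $d=k+1$ blocks, of sizes $n_1,\dots,n_d$. By Lemma \ref{lem:g}, the gain is
\begin{equation}\label{eq:part}
\frac1\alpha\Big(\sum_ig(an_i)-g(\alpha)\Big)\le\frac1\alpha\big(d\,g(\alpha/d)-g(\alpha)\big).
\end{equation}

(1) Subtracting \eqref{eq:part} from $R_0$ shows that the error is at least
\[
\log\frac Nd+\psi(a+1)-\psi\Big(\frac\alpha d+1\Big)\ge\log\frac N{d+\alpha}-\gamma .
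\]
The second claim follows from this and the Optimal Dimension Theorem with $\varepsilon=1/N$.

(2) Identify $[N]$ with $\{0,1\}^2\times[N/4]$ and use the two bits as features. Matching both marginals gives gain $2\kappa(\alpha)/\alpha$. By Lemma \ref{lem:g}(a), this exceeds the right side of \eqref{eq:part} for $d=3$ by
\[
\frac{4g(\alpha/2)-g(\alpha)-3g(\alpha/3)}{\alpha}\ \ge\ \frac1{6\alpha^2}-\frac{41}{60\alpha^4},
\]
which is positive for $\alpha\ge3$.

(3) By \eqref{eq:RM}, the gain is at most $R_0-\E D(p\|m)=\E D(m\|u)$. Apply Lemma \ref{lem:half} with $a\log(1+1/a)\ge1-\frac1{2a}$, $g(\alpha)\ge\frac12-\frac1{12\alpha}$ and $\alpha\ge2a$. This gives
\[
\alpha\,\E D(m\|u)\le\frac k2+\frac{k+1}{4a}+\frac1{24a}\le\frac k2\Big(1+\frac2a\Big).
\]
The lower bound is part (1) of the Block Construction Theorem with $j=0$. That model is the partition model with $k$ singletons and one further block.
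\end{proof}

\end{document}
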